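# Minimax rates in the generalized linear model with noisy functional predictors and their derivatives

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J12, 62G20, 62C20

*Keywords:* Generalized functional linear model; Derivative component; Errors in variables; Minimax lower bound

**Abstract.** In the model of Ahmedou, Marion and Pumo, the mean of the response is a known increasing function $g$ of $\langle X,\beta\rangle_W+\langle X',\gamma\rangle_{L^2}$. We study the minimax quadratic risk for this index when the response is binary and the $n$ training curves are observed in Gaussian white noise of known variance $1/N$, with $N\ge\log^2n$. The law of $X$ on the unit ball of the Sobolev space $W$ is arbitrary. The functions $\beta,\gamma,g$ have Hölder smoothness $s+2$, $s+1$, $q$, with $s>1/2$, $q\ge2$ and $g'>0$. We show that the risk is at most of order
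$$n^{-(2s+3)/(2s+4)}+(nN)^{-1/3}+(nN^2)^{-1/4}+(N\log^3n)^{-q/2}.$$
The first three terms are a lower bound for every such link. We construct a link for which the fourth is also a lower bound, logarithm included. Without the derivative, the last three terms become $(nN)^{-1/2}+(N\log n)^{-q}$. The results extend to derivatives of higher order.

## 1. Introduction

A feature that separates functional data from multivariate data is that the observations can be differentiated. The books of Ramsay and Silverman [14] and Ferraty and Vieu [8] contain many applications, notably in spectrometry, where derivatives are useful predictors. Mas and Pumo [12] introduced a linear model in which a curve and its derivative appear together. Ahmedou, Marion and Pumo [1] extended it to the generalized functional linear model with derivative (GFLMD),
$$E(Y|X)=g\{\langle X,\beta\rangle_W+\langle X',\gamma\rangle_{L^2}\},\tag{1}$$
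where $\langle x,\beta\rangle_W=\int_0^1(x\beta+x'\beta')$. Their spline estimators have rates equivalent to those of Cardot and Sarda [3] for the model without derivative (GFLM). Two questions follow: what are the best possible rates in (1), and does the equivalence with the GFLM persist when the curves are measured with error?

For exactly observed curves, optimal prediction rates are given by Crambes, Kneip and Sarda [5] in the linear model and by Du and Wang [7] in the GFLM. Noisy curves are treated, for the linear model, in [5] and by Zhou, Yao and Zhang [19]. Recently Yan and Yao [18] obtained minimax rates from sparse to dense sampling under spectral conditions, with two regimes for a scalar response. These results on noisy curves concern a linear link and a square integrable slope, and model (1) has neither. Indeed, as Hooker and Shang [9] point out, integration by parts turns a derivative into point effects at the ends of the interval.

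In this paper the curves are observed in white noise of variance $\sigma^2=1/N$, the usual idealization of $N$ noisy readings per curve. For binary responses, bounded curves of unknown law, smooth coefficients and $N\ge\log^2n$, we prove the bounds displayed in the abstract. The first term has the exponent found in [5], and our contribution lies in the other three. They show that the equivalence of the two models does not survive measurement error. With $\alpha=(2s+3)/(2s+4)$, the noiseless rate $n^{-\alpha}$ needs $N\gtrsim n^{3\alpha-1}$ in the GFLMD, against $N\gtrsim n^{2\alpha-1}$ in the GFLM. The last term is due to the combination of a derivative with a link of finite smoothness, which is the setting of [1]. We know of no earlier minimax result for (1) with noisy curves.

The proofs use several known ideas. Correcting a contrast for Gaussian error follows Stefanski [16] and Butucea and Taupin [2]. Splitting the noise and estimating Taylor terms by Hermite polynomials come from the estimation of functionals [11,13]. Our truncation of products of dyadic increments is of the type introduced by Smolyak [15]. The lower bounds combine one-dimensional subproblems [6], moment matching [11] and oscillating perturbations of a density [4]. The main difficulty is that $X(0)$ has no unbiased estimator of finite variance, so that ordinary deconvolution does not apply to the index.

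Section 2 describes the model. In Section 3 we state the lower bounds and construct an estimator that attains them. Section 4 compares the two models for curve discrimination. Proofs are collected in Section 5, and Section 6 contains some remarks.

## 2. Generalized functional linear model with derivatives and noisy curves

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and norm of $L^2[0,1]$, and let $\|x\|_{W^r}^2=\sum_{j=0}^r\|x^{(j)}\|^2$. The Hölder space $C^s$ consists of the functions with $k=\lceil s\rceil-1$ bounded derivatives, the last one being Hölder of exponent $s-k\in(0,1]$.

Fix integers $r\ge1$ and $0\le m\le r$, and real numbers $s>1/2$ and $q\ge2$. We make three assumptions.

**(H1)** $\|X\|_{W^r}\le1$ almost surely. The law $P$ of $X$ is otherwise arbitrary and unknown.

**(H2)** The index $\eta$ belongs to the set $\mathcal H$ of functionals
$$\eta(x)=\sum_{j=0}^m\langle x^{(j)},\gamma_j\rangle,\qquad\|\gamma_j\|_{C^{s+j}}\le1 .$$

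**(H3)** $Y\in\{0,1\}$ and $E(Y|X)=g\{\eta(X)\}$. The link $g:\mathbb R\to(0,1)$ is known, belongs to $C^q$ on every compact interval, and satisfies $g'>0$.

Other radii in (H1) and (H2) only change constants. The GFLM is the case $m=0$. Model (1) is the case $m=r=1$, with $\gamma_0=\beta$ and $\gamma_1=\beta'+\gamma$. In the notation of [1], $\mathbf b_1=\log\{g/(1-g)\}$ is twice continuously differentiable with positive derivative, so every binary model considered there satisfies (H3) with $q=2$.

The data are $n$ independent copies of $(Y,\xi)$, where
$$d\xi(t)=X(t)\,dt+\sigma\,dB(t),\qquad 0<\sigma\le1/\log n.\tag{2}$$
Here $\sigma$ is known and $B$ is a Brownian motion independent of $(X,Y)$. We write $\xi(f)=\int f\,d\xi$.

The coefficients affect the data only through $\eta(X)$. We therefore use the seminorm $\|\eta\|_P^2=\int\eta(x)^2P(dx)$, as in [3,5,18], and define
$$\mathcal R_{n,\sigma}(g)=\inf_{\hat\eta}\ \sup_{P,\ \eta\in\mathcal H}E\|\hat\eta-\eta\|_P^2 .$$
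The infimum is over all estimators, which need not be linear in $x$.

Let $\Lambda(x)\in\mathbb R^{2m}$ collect the values $x^{(j)}(0)$ and $x^{(j)}(1)$ for $j<m$. Integration by parts gives
$$\eta(x)=\langle x,\theta\rangle+a\cdot\Lambda(x),\qquad\|\theta\|_{C^s}+|a|\le C.\tag{3}$$
When $m=0$, all terms containing $a$ are zero.

The letters $c,C$ denote positive constants depending only on $m,r,s,q,g$. All statements hold for $n\ge n_0(m,r,s,q,g)$, uniformly over $\sigma$ in (2).

## 3. Estimation and rates of convergence

Put $p=r+s$, $\alpha=(2p+1)/(2p+2)$ and
$$\kappa=\frac{r-m+1/2}{r}\quad\text{if }m\ge1,\qquad\kappa=1\quad\text{if }m=0.$$
Thus $\kappa=1/2$ in model (1). Let $\rho=\rho_1+\rho_2+\rho_3+\rho_4$, where
$$\rho_1=n^{-\alpha},\quad\rho_2=\Big(\frac{\sigma^2}n\Big)^{\kappa/(1+\kappa)},\quad\rho_3=\Big(\frac{\sigma^4}n\Big)^{\kappa/2},\quad\rho_4=\Big\{\frac{(\sigma^2\log n)^\kappa}{\log^2n}\Big\}^q .$$

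### 3.1. Main results

**Theorem 1.** *Assume (H1)–(H3) and (2).*

*(i) For every link, $\mathcal R_{n,\sigma}(g)\ge c(\rho_1+\rho_2+\rho_3)$.*

*(ii) There is a link $g_q$ satisfying (H3), and depending only on $q$, such that $\mathcal R_{n,\sigma}(g_q)\ge c\rho$.*

**Theorem 2.** *Assume (H1)–(H3) and (2). For every link, the estimator $\hat\eta$ of Section 3.2 satisfies*
$$\sup_{P,\ \eta\in\mathcal H}E\|\hat\eta-\eta\|_P^2\le C\rho .$$

Both theorems also hold for (1) with $\beta$ and $\gamma$ in balls of $C^{s+2}$ and $C^{s+1}$. This class is contained in a multiple of $\mathcal H$, and the examples in Theorem 1 have constant $\gamma_0$, so they can be taken in it.

For a link that is infinitely differentiable, $q$ may be taken as large as we wish. This gives the following result.

**Corollary 1.** *Under the same assumptions, suppose that $g$ is infinitely differentiable (for instance logistic or probit) and that $\sigma\le n^{-b}$ for a fixed $b>0$. Then $\mathcal R_{n,\sigma}(g)\asymp\rho_1+\rho_2+\rho_3$, with constants that may depend on $b$.*

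### 3.2. The estimator

We first approximate the boundary values by integrals.

**Lemma 1.** *For $0<\epsilon\le1$ there is $K(\epsilon)\in(L^2[0,1])^{2m}$ such that $\|K(\epsilon)\|\le C\epsilon^{\kappa-1}$ and $|\Lambda(x)-\langle x,K(\epsilon)\rangle|\le C\epsilon^\kappa$ whenever $\|x\|_{W^r}\le1$.*

Let $\nu\in(0,\kappa/2]$ and $\delta>0$ be small constants, fixed in Section 5.2. Set
$$\ell=\log n,\quad\epsilon_j=2^{-j}\sigma\sqrt\ell,\quad K_j=K(\epsilon_j),\quad w=\epsilon_0^\kappa,\quad\Omega=\delta\ell/w,$$
so that $\rho_4=(w/\ell)^{2q}$. Let $J$ and $M$ be the smallest nonnegative integers such that
$$\epsilon_J^{2\kappa}\le\rho,\qquad2^{(\kappa-\nu)M}\ge n^\nu w^3/\rho .$$

*Step 1: a pilot index.* For each curve, generate an independent Brownian motion $\tilde B$ and an independent standard normal variable $\zeta$. Put $\xi^\pm=\xi\pm\sigma\tilde B$. Then $\xi^\pm(f)=\langle X,f\rangle+\sqrt2\sigma B^\pm(f)$, where $B^+$ and $B^-$ are independent Brownian motions. For $\eta$ as in (3), let
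$$U_\eta=\xi^+(\theta+a\cdot K_0)+c_\eta\zeta,\qquad c_\eta=\{\tau^2-2\sigma^2\|\theta+a\cdot K_0\|^2\}^{1/2},$$
where $\tau^2=\sup_{\mathcal H}2\sigma^2\|\theta+a\cdot K_0\|^2\le Cw^2/\ell$. Given $X$, the variable $U_\eta$ is normal with variance $\tau^2$ and mean $\eta^0(X)=\langle X,\theta+a\cdot K_0\rangle$.

*Step 2: powers of the pilot's bias.* For complex $f\in L^2$, define the Hermite statistics $H_k(f)$ by
$$\exp\Big\{u\,\xi^-(f)-u^2\sigma^2\int f^2\Big\}=\sum_{k\ge0}\frac{u^k}{k!}H_k(f),$$
and put
$$f_{a,z}=\sum_{j=1}^Jz^j\,a\cdot(K_j-K_{j-1}),\qquad z\in\mathbb C .$$
Then $H_k(f_{a,z})$ is a polynomial in $z$ divisible by $z^k$. For $k=1,2$, let $V_k(a)=H_k(f_{a,1})$. For $k\ge3$, let $V_k(a)$ be the sum of the coefficients of $z^0,\dots,z^M$ in this polynomial. In particular $V_k=0$ for $k>\max(M,2)$.

*Step 3: the contrast.* Let $G\in C^{q+1}(\mathbb R)$ have compact support and satisfy $G'=g$ on a fixed interval containing all values of $\eta(X)$ and of $\bar\eta(X)=\langle X,\theta+a\cdot K_J\rangle$. Let $\Phi$ be a real Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside $[-1,1]$. Define
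$$G_\Omega=G*\{\Omega\,\Phi(\Omega\,\cdot)\},\qquad F=\sum_{j\ge0}\frac{(-\tau^2/2)^j}{j!}\,G_\Omega^{(2j)} .$$
The estimator $\hat\eta$ minimizes over $\mathcal H$ the sample mean of
$$\Psi_\eta=F(U_\eta)+\sum_{k\ge1}\frac{F^{(k)}(U_\eta)V_k(a)}{k!}-Y\{U_\eta+V_1(a)\}.\tag{4}$$

We define $\xi^+(\theta)$ by its Haar series. Since $s>1/2$, this series converges almost surely uniformly on Hölder balls. The contrast is therefore continuous on the compact set of pairs $(\theta,a)$ in $C[0,1]\times\mathbb R^{2m}$, and a measurable minimizer exists.

## 4. Comparison of the two models for curve discrimination

Take $r=1$ and $N=\sigma^{-2}$, so that $\alpha=(2s+3)/(2s+4)>4/5$. For $N=n^b$ and the link $g_q$, Theorems 1 and 2 give the following exact orders.

| Model | Range of $b$ | Minimax risk |
|---|---|---|
| GFLMD | $0<b<1/(2q-2)$ | $(N\log^3n)^{-q/2}$ |
| | $1/(2q-2)\le b\le1/2$ | $(nN^2)^{-1/4}$ |
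| | $1/2\le b\le3\alpha-1$ | $(nN)^{-1/3}$ |
| | $b\ge3\alpha-1$ | $n^{-\alpha}$ |
| GFLM | $0<b<1/(2q-1)$ | $(N\log n)^{-q}$ |
| | $1/(2q-1)\le b\le2\alpha-1$ | $(nN)^{-1/2}$ |
| | $b\ge2\alpha-1$ | $n^{-\alpha}$ |

For the logistic link, the first row of each model disappears and the second extends to all smaller $b>0$. In both models $\rho_2=O(\rho_1)$ implies $\rho_3+\rho_4=O(\rho_1)$, so the last threshold does not depend on the link.

**Corollary 2.** *Assume (H1)–(H3) and (2) with $r=1$. For every link, $\mathcal R_{n,\sigma}(g)=O(n^{-\alpha})$ holds in the GFLMD if and only if $N\gtrsim n^{3\alpha-1}$. It holds in the GFLM if and only if $N\gtrsim n^{2\alpha-1}$.*

The first threshold exceeds $n^{7/5}$, while the second is below $n$. By (3), the whole difference is caused by two scalar parameters, the values of $\beta'+\gamma$ at $0$ and $1$.

For exact curves both models have minimax risk of order $n^{-\alpha}$. The lower bound $\rho_1$ is proved below with exact curves, and the upper bound follows by adding noise of level $\sigma=n^{-1/\kappa}$.

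## 5. Proofs

### 5.1. Proof of Theorem 1

**The term $\rho_1$.** Let $\psi\ne0$ be infinitely differentiable with support in $(0,1)$, and let $k=\lceil n^{1/(2p+2)}\rceil$. Let $X$ be uniform on the curves $x_j(t)=ck^{1/2-r}\psi(kt-j)$, $0\le j<k$. For $v\in\{-1,1\}^k$, take
$$\gamma_m(t)=ck^{-s-m}\sum_jv_j\psi^{(m)}(kt-j)$$
and set the other coefficients to zero. For small $c$, (H1) and (H2) hold, and $\eta(x_j)=c^2\|\psi^{(m)}\|^2v_jk^{-p-1/2}$.

Even if the curves are observed exactly, changing one sign gives a Kullback–Leibler divergence between samples of at most $Cc^4nk^{-2p-2}\le1/2$. Under this condition, Assouad's lemma [17, Theorem 2.12] states that any estimator of $v$ makes on average at least $k/4$ sign errors for some $v$. Applying it to the signs of $\hat\eta(x_j)$ gives a risk of order at least $k^{-2p-1}\asymp\rho_1$.

The other three terms come from a one-dimensional family of curves.

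**Lemma 2.** *There is $c_0\in(0,1]$ with the following property. For each $\epsilon\in(0,1]$ there is $\phi$ with $\|\phi\|_{W^r}\le1/2$ and $0<\|\phi\|\le\epsilon$ such that, for all real $|a|\le c_0\epsilon^\kappa$ and $|b|\le c_0$, some $\eta\in\mathcal H$ satisfies $\eta(1/2+u\phi)=b+au$ for every $u$.*

**Proof.** For $m=0$, take $\phi(t)=c\epsilon(1-2t)$ and an affine $\gamma_0$. For $m\ge1$, put $h=\epsilon^{1/r}$ and
$$\phi(t)=c\,h^{r-1/2}(1-t/h)_+^r .$$
The norm conditions hold for small $c$. The functional $\int x^{(m)}$ vanishes on constants, and its value at $\phi$ is a fixed nonzero multiple of $h^{r-m+1/2}=\epsilon^\kappa$. The functional $\int\{x(t)+tx'(t)\}dt=x(1)$ vanishes at $\phi$ and equals $1/2$ at the constant $1/2$. A linear combination of the two gives $\eta$. $\square$

We now take $X=1/2+S\phi$ with $|S|\le1$, and put $T=\epsilon/\sigma$. Given $S$, the likelihood of $\xi$ depends only on $\xi(\phi)$, whose signal-to-noise ratio $\|\phi\|/\sigma$ is at most $T$. Hence $(Y,\xi)$ can be simulated from $(Y,Z)$, where $Z$ given $(S,Y)$ is $N(TS,1)$.

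Consider two hypotheses, with indices $b_i+a_iS$ and laws $\pi_i$ for $S$, $i=0,1$. Suppose that the two laws of an $n$-sample of $(Y,Z)$ are at total variation distance at most $1/2$. Then
$$\mathcal R_{n,\sigma}(g)\ge\frac18\int\{b_0-b_1+(a_0-a_1)u\}^2\,(\pi_0\wedge\pi_1)(du).\tag{5}$$
Indeed, the two losses of any estimate add up to at least half of this integral, and the minimum of the two sample laws has mass at least $1/2$. The condition holds if the $\chi^2$ divergence for one observation is at most a small constant times $1/n$. We denote the standard normal density by $\varphi$.

**The term $\rho_2$.** Let $S$ be uniform on $\{-1,1\}$, and compare the indices $aS$ and $-aS$, with $a=c_0\epsilon^\kappa$. Write $\varphi_\pm(z)=\varphi(z\mp T)$. The two densities of $(Y,Z)$ are at least $c(\varphi_++\varphi_-)$ and differ by at most $Ca|\varphi_+-\varphi_-|$. Thus
$$\chi^2\le Ca^2\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le Ca^2T^2\le C\epsilon^{2+2\kappa}/\sigma^2 .$$
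Take $\epsilon=c(\sigma^2/n)^{1/(2+2\kappa)}$ with $c$ small. Then (5) gives a bound of order $a^2\asymp\rho_2$.

**The term $\rho_3$.** Take $T=cn^{-1/4}$, $\epsilon=T\sigma$ and $a=c_0\epsilon^\kappa/2$, which tends to $0$. Let $S$ take the values $-1,0,1$ with probabilities $\pi,1-2\pi,\pi$. Under the first hypothesis, $\pi=1/4$ and the index is $aS$. Under the second, the index is $b+2aS$ with $|b|\le a$, and
$$\pi=\frac{g(a)-g(-a)}{4\{g(b+2a)-g(b-2a)\}}=\frac18+o(1).$$
This choice gives $E_0(YS)=E_1(YS)$. Moreover $E_1Y-E_0Y=g'(0)b+O(a^2)$ is continuous in $b$ and changes sign on $[-a,a]$. We choose $b$ so that it vanishes. Since $E_0S=E_1S=0$, the quantities $E(\mathbf 1_{Y=y})$ and $E(S\mathbf 1_{Y=y})$ then agree under the two hypotheses for $y=0,1$.

The density of $(Y,Z)$ is $E\{\mathbf 1_{Y=y}\varphi(z-TS)\}$, and for $|u|\le1$,
$$\varphi(z-Tu)=\varphi(z)\{1+Tuz+R_u(z)\},\qquad\int R_u^2\varphi=e^{T^2u^2}-1-T^2u^2\le T^4 .$$
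The first two terms cancel in the difference of the densities. Both densities are at least $c\varphi(z)$, because of the atom at $S=0$. Hence $\chi^2\le CT^4$, and (5) gives a bound of order $a^2\asymp\rho_3$. This proves (i).

**Construction of $g_q$.** Let $g_0$ be an infinitely differentiable link equal to $1/2+u/4$ on $[-1,1]$. Let $I_j=[1/(j+1),1/j]$, with midpoint $u_j$. By rescaling a fixed smooth function, choose $\chi_j$ supported in the interior of $I_j$ and equal to $1$ on its middle half. Define
$$g_q(u)=g_0(u)+c_1\sum_{j\ge1}2^{-jq}\chi_j(u)\cos(2^ju).\tag{6}$$
For each fixed $k$, the $k$th derivative of the $j$th term is $O(2^{-j(q-k)})$. The terms thus have bounded $C^q$ norms, and their supports are disjoint, so the sum is in $C^q$. For small $c_1>0$, (H3) holds.

**The term $\rho_4$.** Take $T=4\sqrt\ell$ and $\epsilon=T\sigma\le4/\sqrt\ell$. Let $j$ be the least integer with $\omega=2^j\ge T^2/(c_0\epsilon^\kappa)$, and put
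$$a=T^2/\omega\le c_0\epsilon^\kappa,\qquad A=c_1\omega^{-q},\qquad b_\pm=u_j\mp A .$$
Then $A^2\asymp\rho_4$. Since $\ell\le16\epsilon^{-2}$, we have $\ell\le2^j\le C\epsilon^{-2-\kappa}$. It follows that $j\to\infty$ and $a\le C2^{-j\kappa/(2+\kappa)}$. For large $n$, therefore, $|b_\pm|\le c_0$ and $b_\pm+aS$ stays in the middle half of $I_j$.

Write $\vartheta_\pm(v)=\omega b_\pm+Tv$. Under hypothesis $\pm$, let the index be $b_\pm+aS$, and let $TS$ have density proportional to
$$\varphi(v)\{1\pm\tfrac12\cos\vartheta_\pm(v)\},\qquad|v|\le T .$$
With $h(v)=1/2+(u_j+av/T)/4$, the probability of $Y=1$ given $TS=v$ is $h(v)\mp A/4+A\cos\vartheta_\pm(v)$. The oscillations of the design and of the link together cancel the shift of the index:
$$\Big(1\pm\frac12\cos\vartheta_\pm\Big)\Big(h\mp\frac A4+A\cos\vartheta_\pm\Big)=h+\Big(\frac{7A}8\pm\frac h2\Big)\cos\vartheta_\pm\pm\frac A4\cos2\vartheta_\pm.\tag{7}$$

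The noise removes the remaining oscillations. The product $\varphi(z-v)\varphi(v)$ is the $N(0,2)$ density in $z$ times the $N(z/2,1/2)$ density in $v$. Hence, for $k=0,1$ and $u\in\{T,2T\}$,
$$\int\Big|\int v^ke^{\mathrm iuv}\varphi(z-v)\varphi(v)\,dv\Big|\,dz\le C(1+u)e^{-u^2/4}\le CTn^{-4}.$$
Restricting $v$ to $[-T,T]$ changes the inner integrals by $O(e^{-T^2/2})$ in $L^1(dz)$, and this also holds for $u=0$. The normalizing constants are therefore $1+O(Tn^{-4})$.

Under both hypotheses, the density of $Z$ is thus within $CTn^{-4}$ of $\varphi*\varphi$ in $L^1$. By (7), its subdensity on $\{Y=1\}$ is within $CTn^{-4}$ of $(h\varphi)*\varphi$. The total variation distance between the samples is consequently $O(Tn^{-3})$. Finally, both densities of $TS$ are at least $\varphi/3$ on $[-T,T]$, so (5) gives $\mathcal R_{n,\sigma}(g_q)\ge cA^2$. Together with (i), this proves (ii). $\square$

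### 5.2. Proof of Theorem 2

**Proof of Lemma 1.** Let $h=\epsilon^{1/r}$ and $j<m$. Project $x$ in $L^2[0,h]$ onto the polynomials of degree less than $r$, and take the $j$th derivative at $0$. By scaling, this is a linear functional of norm $Ch^{-j-1/2}\le C\epsilon^{\kappa-1}$. It returns $x^{(j)}(0)$ on the Taylor polynomial of $x$ of degree $r-1$, and the Taylor remainder has norm at most $Ch^r=C\epsilon$ in $L^2[0,h]$. The other endpoint is treated in the same way. $\square$

For large $n$ we have $1/n\le\rho\le1$, $w\le1$ and $\Omega\ge1/w$. Put
$$\lambda=(1-\kappa)/\kappa,\qquad y=\sigma\rho^{-\lambda/2},\qquad\mu=2p/(2p+1).$$
The constant $\nu$ is chosen in the proof of Lemma 6 and depends only on $m,r,s,q$. We then choose $\delta$ so small that
$$e^{\tau^2\Omega^2/2}\le n^\nu,\qquad e^{C\Omega w}\le n^\nu\tag{8}$$
for each of the finitely many constants $C$ that occur in such exponents below. None of these depends on $\delta$. The choice is possible because $\tau^2\Omega^2\le C\delta^2\ell$ and $\Omega w=\delta\ell$.

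**Lemma 3.** *Let $a$ range over a fixed bounded subset of $\mathbb C^{2m}$. For $k=1,2$, we have $E\{V_k(a)|X\}=\langle X,f_{a,1}\rangle^k$. For $k\ge3$,*
$$\big|E\{V_k(a)|X\}-\langle X,f_{a,1}\rangle^k\big|\le(Cw)^kn^{-\nu}w^{-3}\rho .$$
*Moreover $E\{|V_k(a)|^2|X\}\le v_k^2$, where*
$$v_k=C(w+y)^k\quad(k=1,2),\qquad v_k=(Cw)^kn^{5\nu/\kappa^2}(w^3/\rho)^\lambda\quad(k\ge3).$$

**Proof.** We may assume $m\ge1$ and $J\ge1$, since otherwise $f_{a,z}=0$. Here $\langle X,f\rangle$ means $\int Xf$. Taking the expectation of the generating function, and of its product with a conjugate copy, gives $E\{H_k(f)|X\}=\langle X,f\rangle^k$ and
$$E\{|H_k(f)|^2|X\}=\sum_{j=0}^k\binom kj^2j!\,(2\sigma^2\|f\|^2)^j|\langle X,f\rangle|^{2k-2j}\le\big(|\langle X,f\rangle|^2+2k\sigma^2\|f\|^2\big)^k.\tag{9}$$
Lemma 1 and summation of geometric series give
$$|\langle X,f_{a,z}\rangle|\le Cw\quad\text{for }|z|\le2^{\kappa-\nu},\qquad\sigma\|f_{a,z}\|\le Cw/\sqrt\ell\quad\text{for }|z|\le2^{\kappa-1-\nu}.\tag{10}$$
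By minimality of $J$, we also have $\sigma\|f_{a,1}\|\le C\sigma\epsilon_J^{\kappa-1}\le Cy$. This settles $k=1,2$.

Let $k\ge3$. By Cauchy's inequality on the larger circle in (10), the coefficient of $z^j$ in $\langle X,f_{a,z}\rangle^k$ is at most $(Cw)^k2^{-(\kappa-\nu)j}$ in modulus. Summing over $j>M$ and using the definition of $M$ gives the bias bound.

For the second moment we may assume $3\le k\le M$. By minimality of $M$,
$$1\le2^{(\kappa-\nu)M}\le2n^\nu w^3/\rho\le2n^2,$$
so $k\le C\ell$. On the smaller circle in (10), the conditional $L^2$ norm of $H_k(f_{a,z})$ is then at most $(Cw)^k$, by (9). Cauchy's formula and Minkowski's inequality bound the conditional $L^2$ norm of $V_k(a)$ by $(Cw)^k2^{(1-\kappa+\nu)M}$. Finally $(1-\kappa+\nu)/(\kappa-\nu)\le\lambda+2\nu/\kappa^2$, whence
$$2^{(1-\kappa+\nu)M}\le Cn^{5\nu/\kappa^2}(w^3/\rho)^\lambda.\qquad\square$$

We next record the properties of $F$. The moments of $\Phi$ of positive order vanish, so
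$$\|G_\Omega'-G'\|_\infty\le C\Omega^{-q}\le C\sqrt\rho.\tag{11}$$
Since $q\ge2$, the derivatives of $G_\Omega$ up to order three are bounded by $C$. Bernstein's inequality states that $\|f'\|_\infty\le\Omega\|f\|_\infty$ when the Fourier transform of $f$ is supported in $[-\Omega,\Omega]$. It gives $\|G_\Omega^{(k)}\|_\infty\le C\Omega^{k-3}$ for $k\ge3$. Inserting this in the series for $F$ and using (8),
$$\|F'\|_\infty+\|F''\|_\infty\le C(1+n^\nu w),\qquad\|F^{(k)}\|_\infty\le Cn^\nu\Omega^{k-3}\quad(k\ge3).\tag{12}$$
The Fourier transform of $F$ is that of $G_\Omega$ multiplied by $e^{\tau^2\omega^2/2}$. Therefore
$$E\{F^{(k)}(U_\eta)|X\}=G_\Omega^{(k)}\{\eta^0(X)\},\qquad k\ge0.\tag{13}$$
From now on $\eta_*$ denotes the true index.

**Lemma 4.** *For all $\eta\in\mathcal H$, $E(\Psi_\eta-\Psi_{\eta_*})\ge c\|\eta-\eta_*\|_P^2-C\rho$.*

**Proof.** Given $X$, the variables $Y$, $U_\eta$ and $V_k(a)$ are independent. The function $G_\Omega$ is entire, and $\bar\eta(X)=\eta^0(X)+\langle X,f_{a,1}\rangle$. Compare (4) with the Taylor series of $G_\Omega$ at $\eta^0(X)$. By (13), Lemma 3 and (8),
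$$\Big|E\Psi_\eta-E\big[G_\Omega\{\bar\eta(X)\}-g\{\eta_*(X)\}\bar\eta(X)\big]\Big|\le C\rho\,n^{-\nu}\sum_{k\ge3}\frac{(C\Omega w)^{k-3}}{k!}\le C\rho .$$
Put $u=\bar\eta(X)$ and $u_*=\bar\eta_*(X)$. By Lemma 1 and the definition of $J$, they are within $C\sqrt\rho$ of $\eta(X)$ and $\eta_*(X)$. Using (11) and the lower bound for $g'$ on compact sets,
$$\int_{u_*}^u\big[G_\Omega'(v)-g\{\eta_*(X)\}\big]dv\ge c(u-u_*)^2-C\sqrt\rho\,|u-u_*|\ge c\{\eta(X)-\eta_*(X)\}^2-C\rho .$$
Taking expectations gives the result. $\square$

Let $\mathbb G_nf=n^{-1/2}\sum_i(f_i-Ef)$, where $f_i$ is the value of $f$ on the $i$th observation. Let $\|\cdot\|_2$ be the $L^2$ norm of a random variable, and let $\mathcal H_R=\{\eta\in\mathcal H:\|\eta-\eta_*\|_P\le R\}$. Put
$$D_R=R^\mu+\tilde w,$$
where $\tilde w=w$ if $m\ge1$ and $\tilde w=\sigma$ if $m=0$. In both cases $\sigma\le\tilde w\le w$ and $\tau\le C\tilde w$.

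**Lemma 5.** *Let $V$ be a real function of $(X,Y,B^-)$ with $E(V^2|X)\le v^2$, and let $h$ be $1$-Lipschitz. For every $R>0$,*
$$\Big\|\sup_{\eta\in\mathcal H_R}\big|\mathbb G_n\big[V\{h(U_\eta)-h(U_{\eta_*})\}\big]\big|\Big\|_2\le CvD_R .$$

**Proof.** Since $\mathcal H$ is bounded, we may assume $R\le C$. Let $e_i$ be independent random signs. We use two inequalities from [10, Lemma 6.3 and Theorem 4.12]:
$$\big\|\sup_f|\mathbb G_nf|\big\|_2\le2\Big\|\sup_f\Big|n^{-1/2}\sum e_if_i\Big|\Big\|_2,\qquad\Big\|\sup_{t\in\mathcal T}\Big|\sum e_ih_i(t_i)\Big|\Big\|_2\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum e_it_i\Big|\Big\|_2 .$$
The second holds for bounded $\mathcal T\subset\mathbb R^n$ and $1$-Lipschitz maps $h_i$ vanishing at $0$. Apply it, conditionally on the sample, to $h_i(t)=V_i\{h(U_{\eta_*,i}+t/V_i)-h(U_{\eta_*,i})\}$, with $h_i=0$ if $V_i=0$. It remains to bound the supremum of $|\mathbb S(U_\eta-U_{\eta_*})|$, where $\mathbb Sf=n^{-1/2}\sum e_iV_if_i$.

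For any Hilbert-valued function $f$ of $(X,B^+,\zeta)$, conditional independence gives
$$E\|\mathbb Sf\|^2\le v^2E\|f\|^2.\tag{14}$$
We apply (14) to the terms of
$$U_\eta=\eta(X)+a\cdot\{\xi^+(K_0)-\Lambda(X)\}+c_\eta\zeta+\sqrt2\sigma B^+(\theta).$$
The second and third terms contribute at most $Cv\tilde w$. At level $j$, the Haar coefficients of $\theta$ have Euclidean norm at most $C2^{-js}$, and those of the white noise have expected squared norm $2^j$. The last term thus contributes at most $Cv\sigma\sum_j2^{j(1/2-s)}\le Cv\tilde w$.

For the first term, let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree less than $\max(r,\lceil s\rceil)$ on $k$ equal intervals. Then $\|X-\Pi X\|\le Ck^{-r}$ and $\|\theta-\Pi\theta\|\le Ck^{-s}$. Let $Q$ be the orthogonal projection in $L^2(P)$ onto the span of the coordinates of $\Pi X$ and $\Lambda(X)$. Its rank is at most $Ck$. For $\Delta=\eta-\eta_*$, (3) gives
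$$\Delta(X)=(Q\Delta)(X)+\langle\tilde X,(I-\Pi)(\theta-\theta_*)\rangle,$$
where $\tilde X$ is obtained by applying $I-Q$ to each coordinate of $X-\Pi X$. We have $\|Q\Delta\|_P\le R$ and $E\|\tilde X\|^2\le Ck^{-2r}$. Applying (14) to an orthonormal basis of the range of $Q$, and to $\tilde X$, bounds the contribution by $Cv(R\sqrt k+k^{-p})$. The choice $k=\lceil R^{-2/(2p+1)}\rceil$ completes the proof. $\square$

**Lemma 6.** *If $\nu$ is small enough, then for every $R\ge\sqrt\rho$,*
$$n^{-1/2}\Big\|\sup_{\eta\in\mathcal H_R}|\mathbb G_n(\Psi_\eta-\Psi_{\eta_*})|\Big\|_2\le C\rho\,(R^2/\rho)^{\mu/2}.\tag{15}$$

**Proof.** Again we may assume $R\le C$, so that $D_R\le C$. By Lemma 5 and (12), the part $F(U_\eta)-YU_\eta$ contributes at most $C(1+n^\nu w)D_R$ to the norm.

The statistic $V_k(a)$ is a homogeneous polynomial of degree $k$ in $a$, with at most $(2m)^k$ monomials. By Cauchy's formula on the unit torus, each coefficient has conditional $L^2$ norm at most $v_k$. Write
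$$F^{(k)}(U_\eta)=F^{(k)}(U_{\eta_*})+\{F^{(k)}(U_\eta)-F^{(k)}(U_{\eta_*})\}.$$
For each coefficient, bound the first part by its variance and the second by Lemma 5. The $k$th term of (4) then contributes at most
$$\frac{C^kv_k}{k!}\big(\|F^{(k)}\|_\infty+\|F^{(k+1)}\|_\infty D_R\big).$$
Likewise $YV_1(a)$ contributes at most $Cv_1$. By Lemma 3, (12) and (8), the sum over $k\ge3$ is at most
$$Cn^{7\nu/\kappa^2}w^2(w^3/\rho)^\lambda=Cn^{7\nu/\kappa^2}\ell\,w^\lambda y^2,$$
where we used $w^{2+2\lambda}=\sigma^2\ell$. The left side of (15) is therefore at most
$$\frac C{\sqrt n}\Big\{(1+n^\nu w)D_R+(w+y+y^2)(1+n^\nu w+n^\nu D_R)+n^{7\nu/\kappa^2}\ell\,w^\lambda y^2\Big\}.\tag{16}$$
The last two terms are absent when $m=0$.

The inequalities $\rho\ge\rho_1$, $\rho\ge\rho_2$ and $\rho\ge\rho_3$ give, respectively,
$$\rho^{\mu/2}\le\sqrt n\,\rho,\qquad y\le\sqrt n\,\rho,\qquad y^2\le\sqrt n\,\rho.\tag{17}$$
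We also have $\tilde w\le C\sqrt n\,\rho$. For $m=0$ this is the second inequality in (17). For $m\ge1$ we have $\kappa<1$, and
$$\sqrt n\,\rho\ge\sqrt n\,\rho_2^{(1+\kappa)/2}\rho_1^{(1-\kappa)/2}=\sigma^\kappa n^{(1-\kappa)(1-\alpha)/2}\ge cw .$$

Suppose first that $\rho\le n^{-\kappa/4}$. Since $\rho\ge\rho_4$, we have $w\le\ell n^{-\kappa/(8q)}$. For small $\nu$, the quantities $n^\nu w$ and $n^\nu\rho^{\mu/2}$ are then bounded. So is $n^{7\nu/\kappa^2}\ell w^\lambda$ when $m\ge1$, because $\lambda>0$. As $D_R\le(R^2/\rho)^{\mu/2}(\rho^{\mu/2}+\tilde w)$, the inequalities above turn (16) into (15).

Suppose next that $\rho>n^{-\kappa/4}$. Since $y\le\rho^{-\lambda/2}$ and $1+\lambda=1/\kappa$, the expression (16) is at most
$$C\ell\,n^{7\nu/\kappa^2-1/2}\rho^{-\lambda}\le C\ell\,n^{7\nu/\kappa^2-1/4}\rho .$$
This is at most $C\rho$ if $\nu<\kappa^2/28$. $\square$

**End of the proof.** The sample mean of $\Psi_{\hat\eta}-\Psi_{\eta_*}$ is nonpositive. By Lemma 4, for $j$ larger than a constant, the event
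$$2^{j-1}\rho<\|\hat\eta-\eta_*\|_P^2\le2^j\rho$$
implies $n^{-1/2}\sup_{\mathcal H_R}|\mathbb G_n(\Psi_\eta-\Psi_{\eta_*})|\ge c2^j\rho$, with $R^2=2^j\rho$. By Lemma 6 and Markov's inequality, its probability is at most $C2^{j(\mu-2)}$. Since $\mu<1$,
$$E\|\hat\eta-\eta_*\|_P^2\le C\rho+C\rho\sum_{j\ge1}2^{j(\mu-1)}\le C\rho.\qquad\square$$

## 6. Concluding remarks

The proof of Theorem 2 uses only the regularity of $g$, the identity $E(Y|X)=g\{\eta(X)\}$ and a bound on $E(Y^2|X)$. It therefore covers the other exponential families of [1]. The lower bounds are proved for binary responses only.

For $q=2$, the link (6) has a Lipschitz derivative, but its second derivative is not continuous at the origin. Keeping only the term $j$ used in the proof gives an infinitely differentiable link with the same lower bound and the same bound on its second derivative. This link depends on $n$ and $\sigma$. Thus $\rho_4$ cannot be improved uniformly over twice continuously differentiable links with given bounds.

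For $m\ge1$, Theorem 1 also holds when each curve is read at the points $j/N$, $1\le j\le N$, with independent standard normal errors, and $\sigma^2=1/N$. The function $\phi$ of Lemma 2 is nonnegative and nonincreasing, so $\sum_j\phi(j/N)^2\le N\|\phi\|^2\le T^2$ and the reduction to $(Y,Z)$ is unchanged. The upper bound is proved only in white noise.

Finally, the estimator uses the values of $\sigma,r,s,q$, and its contrast need not be convex. We have not addressed adaptation or efficient computation.
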